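Claude

*Autonomous unpublished manuscript*

*Research Note*

# Counting Models of Random Formulas Below the Davis-Putnam Bound

## Abstract

Consider a random CNF formula with $m$ clauses on $n$ variables, in which every literal occurs in every clause with a fixed probability $p<1/2$, independently for different clauses and variables. Put $\delta=-1/\log_2(1-p)$. Birnbaum and Lozinskii counted its models in average time $O(m^{\lceil\delta\rceil}n)$. We give deterministic, always exact algorithms with two better bounds on a word RAM. The first, $O(mn+(m\log\log m/\log m)^\delta)$, holds for every $n$. The second has an exponent below $\delta$ whenever $n/\log_2m$ is bounded away from $\delta$. If $n$ exceeds a large enough constant multiple of $\log m$, it becomes $O(mn+m^{1.82})$ for every fixed $p$, and $O(mn+m^{4/3+\varepsilon})$ for $p=1/3$. We also prove that, on tautology-free formulas with $n=\lceil\delta\log_2m\rceil$, a counter whose trace is a decision-DNNF can improve on the first bound by a factor of at most $O((\log\log m)^\delta)$.

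## 1. Introduction

Let $\mu(F)$ denote the number of satisfying assignments of a CNF formula $F$. Several tasks of probabilistic reasoning come down to computing it (Roth, 1996). Since the problem is #P-complete (L. Valiant, 1979), it is natural to look for exact algorithms that are fast on average. We use the random formulas of Goldberg (1979) and Goldberg, Purdom and Brown (1982): there are $m$ clauses and $n$ variables, and a literal belongs to a clause with a fixed probability $p$. Throughout, $\log$ is binary and

$$\delta=\frac{-1}{\log(1-p)}.$$

Iwama (1989) and Lozinskii (1992) counted models by inclusion-exclusion. Iwama's algorithm takes polynomial average time when $p^2n\ge\ln m-O(1)$. It examines all pairs of clauses, so its cost is at least quadratic in $m$.

Birnbaum and Lozinskii (1999) turned the Davis-Putnam procedure into a counter, CDP, and bounded its average time by $O(m^{\lceil\delta\rceil}n)$. To our knowledge, this is still the best published bound that holds for all $m$ and $n$. They also estimated informally that CDP makes about $2m^\delta$ calls. For $p\ge1/2$ their bound is linear in the input size, so we consider $p<1/2$.

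Later counters added formula caching and decomposition into components (see Bacchus, Dalmao & Pitassi, 2009). We know of no better bound for them on these formulas. The recent refutations of the Exponential Time Hypothesis count models in time $2^{o(n)}$ when the clause length is fixed (see Gaspers, 2026). They do not directly help here, where clause length is proportional to $n$.

This note proves three results for fixed $p$.

1. For all $n$, models can be counted in average time $O(mn+(m\log\log m/\log m)^\delta)$. This removes the rounding of the exponent and the factor $n$ from the main term, which also falls below the informal estimate $m^\delta$ (Theorem 1).
2. An exponent smaller than $\delta$ is possible unless $n$ is close to $\delta\log m$. When $n/\log m$ is large, the time is $O(mn+m^\gamma)$ with $\gamma\le1.82$, however small $p$ is (Theorem 2).
3. At $n=\lceil\delta\log m\rceil$, CDP is asymptotically slower than the algorithm of Theorem 1, whatever rule it uses to choose variables. On tautology-free formulas, caching and components can at best match that algorithm up to a power of $\log\log m$ (Theorem 3).

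| $p$ | Earlier bound, $\lceil\delta\rceil$ | Every $n$, $\delta$ | Large $n/\log m$, $\gamma$ |
|:-:|:-:|:-:|:-:|
| 0.1 | 7 | 6.579 | 1.82 |
| 0.2 | 4 | 3.106 | 1.82 |
| 0.3 | 2 | 1.943 | $3/2+\varepsilon$ |
| 1/3 | 2 | 1.710 | $4/3+\varepsilon$ |
| 0.4 | 2 | 1.357 | $8/7+\varepsilon$ |

Table 1: Exponents of $m$

Section 2 gives the basic algorithm, Section 3 states the upper bounds, and Section 4 describes the refinements that attain them. Section 5 states the lower bounds. All proofs are collected in Appendix A.

## 2. Algorithm for Counting Models

A formula is a list of clauses over $x_1,\ldots,x_n$, possibly with repetitions. We store it as an $m\times n$ array whose columns correspond to variables. Clauses are *compatible* on a set of variables if some assignment to those variables satisfies none of the clauses.

### 2.1 The Excess of a Formula

Let $V(x)$ be the number of clauses falsified by the assignment $x$. The *excess* of $F$ is

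$$e(F)=\sum_x\max(V(x)-1,0).$$

For a set $S$ of clauses, let $f(S)$ be the number of assignments falsifying all of them. Summing the identity $\mathbf 1[V=0]=1-V+\max(V-1,0)$ over all assignments gives

$$\mu(F)=2^n-\sum_{C\in F}f(\{C\})+e(F).\tag{1}$$

One pass over the input yields the first two terms, so only the excess remains. It is zero if no two clauses are compatible. In general, inclusion-exclusion gives

$$e(F)=\sum_{S\subseteq F,\ |S|\ge2}(-1)^{|S|}f(S).\tag{2}$$

For an assignment $y$ to $x_1,\ldots,x_j$, let $F_y$ list the clauses that $y$ does not satisfy, regarded as clauses on the remaining variables. We call $y$ a *node of depth $j$*. Then

$$e(F)=\sum_{y\in\{0,1\}^j}e(F_y).\tag{3}$$

### 2.2 Computing the Excess

Put $K=\lfloor2\delta\rfloor+1$. The following procedure adds to a global total the excess of $G$ on $x_{j+1},\ldots,x_n$.

procedure EXCESS ($G$: list of pointers to clauses; $j$: integer);

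1. if $j=n$ then add $\max(|G|-1,0)$ and return;
2. if $|G|<K$ then process each $S\subseteq G$ with $|S|\ge2$ as follows, and return:
   - scan $x_{j+1},\ldots,x_n$, and drop $S$ as soon as both literals of a variable occur in it;
   - if $S$ is not dropped, add $(-1)^{|S|}2^a$, where $a$ counts the scanned variables absent from $S$;
3. for $b=0,1$:
   - let $G_b$ list the clauses of $G$ not satisfied by $x_{j+1}=b$;
   - call EXCESS$(G_b,j+1)$.

Correctness follows from (2) and (3). The use of inclusion-exclusion for short lists was already proposed by Birnbaum and Lozinskii (1999, Section 4.2). Working with the excess spares us the terms with $|S|=1$, which would require long scans.

The total is the difference of two binary counters of $O(n+\log m)$ bits. Adding a power of two takes amortized constant time, because each addition creates one 1-bit and each carry removes one. We therefore count such an addition as one step.

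## 3. Average Running Time

### 3.1 Random Formulas

Fix $0<p<1/2$ and $0\le r<p$. The $mn$ entries of the array are independent. For each clause and variable, either literal occurs with probability $p$, and both occur with probability $r$. The choice $r=0$ gives tautology-free formulas, and $r=p^2$ makes all literals independent.

Time is measured on a RAM with words of $\Theta(\log(mn))$ bits. The algorithms know $p$ and $r$, which we take to be rational so that their parameters are easy to compute. Hidden constants never depend on $m$ or $n$. We write

$$q=1-p,\qquad \rho=1-p^2,\qquad \nu_j=mq^j,\qquad n_0=\delta\log m.$$

Thus $\delta>1$, $2q>1$, $2q^\delta=1$ and $mq^{n_0}=1$.

Two random clauses are compatible on a given variable with probability at most $\rho$. For a node $y$ of depth $j$, the length $|F_y|$ is binomial with mean $\nu_j$. Conditionally on the first $j$ columns, $F_y$ is again a random formula.

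**Lemma 1** *The time $Z$ taken by EXCESS on $M$ random clauses with $n'$ remaining variables satisfies*

$$\mathbb EZ=O(1+M(2q)^{n'}),\qquad (\mathbb EZ^2)^{1/2}=O(1+M^\delta).$$

The second bound allows us to fall back on EXCESS whenever a faster method fails. Let $Z_y$ be its time on $F_y$, where $y$ has depth $j$. Since $\mathbb E|F_y|^{2\delta}=O(1+\nu_j^{2\delta})$, the Cauchy-Schwarz inequality gives, for every event $\mathcal E$,

$$\mathbb E[Z_y\mathbf 1_{\mathcal E}]=O\big((1+\nu_j^\delta)\Pr[\mathcal E]^{1/2}\big).\tag{4}$$

### 3.2 The Bound for Any $n$

Lists shrink to an expected length $R$ at a depth that has about $(m/R)^\delta$ nodes. Section 4.1 reaches and resolves these nodes in constant average time each, with $R$ of order $\log m/\log\log m$.

**Theorem 1** *For fixed $0\le r<p<1/2$, there is a deterministic algorithm that computes $\mu(F)$ on every input and, for all $m\ge4$ and $n\ge1$, has average running time*

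$$O\left(mn+\Big(\frac{m\log\log m}{\log m}\Big)^{\delta}\right).$$

### 3.3 The Bound Away from $n_0$

**Theorem 2** *Fix $0\le r<p<1/2$. Let $\gamma=1.82$ or, if $p>1/4$, let $\gamma$ be any number above $4p/(6p-1)$. There are a constant $\eta>0$ and a deterministic algorithm that computes $\mu(F)$ on every input and has average running time*

$$O\big(mn+m^\gamma+m^\delta\,2^{-\eta|n-n_0|}\big).$$

One can always choose $\gamma<\delta$. For $p\le1/4$ we have $\delta>2$, and for $1/4<p<1/2$,

$$\frac{4p}{6p-1}<\frac1{2p}<\delta.$$

The first inequality is equivalent to $(4p-1)(2p-1)<0$. The second holds because $-\log(1-p)$ is strictly convex and equals $2p$ at $0$ and $1/2$. Hence the exponent falls below $\delta$ whenever $n/\log m$ is bounded away from $\delta$.

For $n\ge(\delta+\delta/\eta)\log m$, the bound is $O(mn+m^\gamma)$. In particular, it is linear in the input size for every fixed $p$ when $m\le n^{1.21}$, and for $p=1/3$ when $m\le n^{3-\varepsilon}$. These consequences matter for $r=0$. If $r>0$ and $n/\log m$ is large, all clauses are likely to be tautologies.

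## 4. Refining the Procedure

### 4.1 Handling Short Lists by Tables

The first refinement uses word packing and table lookup, in the tradition of Arlazarov et al. (1970). Chan (2013) used these devices at the bottom of a recursion for the volume of a union of boxes. Here a clause may be much longer than a word. We show that $O(\log\log m)$ of its entries nearly always suffice.

Let $\ell=\log m$, with $m$ larger than a suitable constant. Let $t$ and $s$ be the least integers satisfying

$$(2q)^t\ge\ell^2,\qquad \rho^s\le2^{-t}\ell^{-2\delta-2}.$$

Both are $\Theta(\log\ell)$. Put $R=\lfloor\ell/(10(t+s))\rfloor$, let $j$ be least with $\nu_j\le R$, and put $i=j-t$. If $n\le i$, we call EXCESS$(F,0)$. Otherwise we split with pointer lists down to depth $i$, and treat each node $u$ of that depth as follows.

1. Truncate the clauses of $F_u$ to columns $i+1,\ldots,\min(j+s,n)$, and pack them $R$ to a word.
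2. Continue splitting the packed lists down to depth $\min(j,n)$.
3. At each resulting leaf $y$, apply the first rule that fits:
   - if $n\le j$, obtain $e(F_y)$ from the length of the list;
   - if $|F_y|>2R$, declare $y$ *bad*;
   - if $n\le j+s$, read $e(F_y)$ from a table;
   - otherwise read from the table the excess on columns $j+1,\ldots,j+s$. If it is zero, return zero. If not, declare $y$ bad.
4. If some leaf is bad, discard the results below $u$ and call EXCESS$(F_u,i)$.

A zero in the last rule means that no two clauses are compatible on those $s$ columns, so $e(F_y)=0$. The algorithm is therefore always correct.

### 4.2 Testing for Incompatibility

When $n$ is well above $n_0$, even long lists are likely to have no compatible pair. The second refinement certifies this without comparing all pairs.

**Lemma 2** *Let $p,r,\gamma$ be as in Theorem 2. There are a constant $c_0$ and a deterministic test with the following properties, for every large $M$ and lists of at most $M$ clauses on at least $c_0\log M$ variables.*

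*(a) If a list passes the test, no two of its clauses are compatible.*

*(b) On a random list, the test takes average time $O(M^\gamma)$ and fails with probability at most $M^{-2\delta}$.*

The algorithm of Theorem 2 splits down to a suitable depth, tests every list, and calls EXCESS only on those that do not pass.

Our tests adapt methods for finding correlated vectors. The exponent $4p/(6p-1)$ comes from bucketing (Dubiner, 2010) by spherical filters (Becker et al., 2016). As in Ahle (2017), we build the filters on small blocks so that no pair is missed. The exponent $1.82$ comes from the polynomial method of Alman (2019), which builds on G. Valiant (2015) and Karppa, Kaski and Kohonen (2018). Alman, Andoni and Zhang (2024) treat the related problem of random orthogonal vectors. Exponents below $1.82$ are known for finding a planted correlated pair with high probability, but that guarantee does not give (a), which must hold on every input.

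## 5. Lower Bounds

A *decision-DNNF* is a rooted acyclic circuit with sinks $0$ and $1$ and two kinds of inner nodes. A decision node selects one of two children according to a variable that is not tested below it. An AND node joins two subcircuits on disjoint sets of variables. The traces of counters based on splitting, caching and component decomposition are circuits of this kind, with at most one decision node for each split or unit propagation (Huang & Darwiche, 2007; Beame et al., 2013).

**Theorem 3** *Fix $0\le r<p<1/2$, and put $\alpha=\log((1-r)/q)$, so that $1/\alpha=\delta$ when $r=0$. Let $n=\lceil n_0\rceil$ and $m\to\infty$.*

*(a) With any rule for choosing variables, the function CDP of Birnbaum and Lozinskii (1999, Section 2.2) makes $\Omega(m^\delta/(\log\log m)^{2/\alpha})$ calls on average.*

*(b) The least number of decision nodes in a decision-DNNF for $F$ has expectation $\Omega(m^\delta/(\log m)^{1/\alpha})$.*

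Part (b) uses the rectangle method of knowledge compilation (see Bova et al., 2016), with an estimate sharp enough to determine the power of $\log m$ when $r=0$.

## 6. Concluding Remarks

For $p=1/3$, the earlier bound was $O(m^2n)$. It is now $O(mn+m^{1.71})$ for every $n$, and $O(mn+m^{4/3+\varepsilon})$ when $n/\log m$ is large. By negation, the same upper bounds hold for DNF formulas.

We have not lowered the exponent below $\delta$ at $n\approx n_0$. There the gain over $m^\delta$ is polylogarithmic and uses the word RAM. Since $2^{n_0}=m^\delta$, a smaller exponent would mean an exponential saving over exhaustive search on formulas with exponentially many long clauses. Theorem 3 excludes this for counters with decision-DNNF traces, but not for algebraic methods. The constant $\eta$ has not been optimized, and inclusion-exclusion or backtracking may beat the bound of Theorem 2 at some intermediate values of $n/\log m$.

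## Appendix A. Proofs

### A.1 Proof of Lemma 1

Index calls by the assignment $y\in\{0,1\}^h$ made since the initial call. The number $X_y$ of clauses not satisfied by $y$ is binomial with mean $\lambda_h=Mq^h$. Write $\|X\|=(\mathbb EX^2)^{1/2}$.

A call reaches step 3 only if $X_y\ge K$. Charge such a call with its own work and with the work of its children that stop in step 1 or 2. Let $W_y$ be this charge, and put $W_y=0$ for all other $y$.

The charge is $O(X_y)$ plus the time of at most $2^{K+1}$ scans. Given the first $h+1$ columns, a scan passes each further column with probability at most $\rho$. Its length thus has a bounded conditional second moment. Consequently,

$$\mathbb EW_y=O(\lambda_h),\qquad \|W_y\|=O\big(\|X_y\mathbf 1[X_y\ge K]\|\big).$$

If the initial call stops at once, its time has norm $O(1+M)$. Summing the expectations over $h<n'$ proves the first bound.

For $\lambda_h\ge1$, we have $\mathbb EX_y^2\le2\lambda_h^2$. For $\lambda_h<1$, use

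$$X^2\mathbf 1[X\ge K]\le2X(X-1)\cdots(X-K+1),$$

whose right side has expectation at most $2\lambda_h^K$ for $X=X_y$. There are $2^h=(M/\lambda_h)^\delta$ nodes of depth $h$. By the triangle inequality,

$$\|Z\|=O(1+M)+O(M^\delta)\Big(\sum_{\lambda_h\ge1}\lambda_h^{1-\delta}+\sum_{\lambda_h<1}\lambda_h^{K/2-\delta}\Big).$$

Since $1<\delta<K/2$, both sums are bounded geometric series. ∎

### A.2 Proof of Theorem 1

For bounded $m$, use Lemma 1. Otherwise use the algorithm of Section 4.1. Evaluating (1) takes time $O(mn)$ once the excess is known. Minimality of $j$ gives $2^j\le2(m/R)^\delta$, and $R=\Theta(\ell/\log\ell)$. It therefore suffices to show that the excess costs $O(m+2^j)$ on average. We shall use

$$m(2q)^j=2^j\nu_j\le2^jR,\qquad m(2q)^i\le2^jR/\ell^2\le2^j/\ell.\tag{5}$$

If $n\le i$, Lemma 1 and (5) finish the proof. Assume $n>i$.

*Tables.* With two bits per entry, a list of at most $2R$ truncated clauses occupies at most $4R(t+s)\le0.4\ell$ bits. One table maps such a list, its length and a literal to the packed sublist of clauses not containing that literal, together with the new length. A second table gives the excess needed at a leaf. There are $m^{0.4}\ell^{O(1)}$ entries. Each can be computed by brute force in time $2^s\ell^{O(1)}=\ell^{O(1)}$. The tables therefore cost $O(m)$.

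*Pointer lists and packing.* Splitting down to depth $i$ costs on average

$$O\Big(\sum_{h\le i}\big(2^h+m(2q)^h\big)\Big),$$

and packing costs $O((t+s)m(2q)^i)$. By (5), both are $O(2^j)$.

*Packed lists.* A split uses the first table on each word and joins the results by shifts. At a node $y$ this takes time $O(1+|F_y|/R)$. By (5), the expected total is

$$O\Big(\sum_{h\le j}\big(2^h+m(2q)^h/R\big)\Big)=O(2^j).$$

Each leaf takes constant time. Leaves return nonzero values only when $n\le j+s$. Their sum is then at most $m2^n=m^{O(1)}$, so it can be accumulated in a constant number of words.

*Bad leaves.* For a leaf $y$ of depth $j$, the Chernoff bound gives $\Pr[|F_y|>2R]\le e^{-R/3}$. When $n>j+s$, the expected number of pairs in $F_y$ that are compatible on the next $s$ columns is at most $R^2\rho^s$. Hence a given node $u$ of depth $i$ has a bad leaf with probability at most

$$2^t\big(e^{-R/3}+R^2\rho^s\big)=O(\ell^{-2\delta}).$$

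Also, $\nu_i^\delta\le(Rq^{-t})^\delta=R^\delta2^t$. By (4), the call to EXCESS at $u$ contributes $O(2^t)$ on average. There are $2^{j-t}$ such nodes, giving $O(2^j)$ in total. ∎

### A.3 Proof of Lemma 2

All permitted values of $\gamma$ exceed 1. If $r>0$, let a list pass when each clause contains both literals of one of the first $\lceil c_0\log M\rceil$ variables. This takes time $O(M\log M)$, and fails with probability at most $M(1-r)^{c_0\log M}\le M^{-2\delta}$ for large $c_0$. From now on, let $r=0$.

#### The test for $p>1/4$ and $\gamma>4p/(6p-1)$

Represent a clause on $b$ variables by its sign vector in $\{-1,0,1\}^b$. Two vectors $a,a'$ are compatible exactly when $a_ia_i'\ge0$ for all $i$.

**Lemma 3** *Let $1/4<p<1/2$, $r=0$ and $\gamma>4p/(6p-1)$. There are integers $b,L$, a number $0<\pi<1$ with $L\le\pi^{-\gamma}$, and sets $B_1,\ldots,B_L\subseteq\{-1,0,1\}^b$ such that every compatible pair lies in a common set, and each set contains a random clause with probability at most $\pi$.*

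**Proof.** For a small $\varepsilon>0$, put

$$\kappa=2-\frac1{2p-\varepsilon}>0,\qquad \beta=\frac{2p-\varepsilon}{4p(1+\varepsilon)}.$$

As $\varepsilon\to0$, the quantity $1/(\beta(1+\kappa))$ tends to $4p/(6p-1)$. Fix $\varepsilon$ so that it is below $\gamma$. Let $b\to\infty$ and $\tau=b^{1/4}$.

Write $|a|$ for the number of nonzero entries of $a$, and call $a$ *short* if $|a|<(2p-\varepsilon)b$. For $v\in\mathbb R^b$ with $\langle v,v\rangle\le(1+\varepsilon)b$, let $B_v$ consist of all short vectors and all $a$ with

$$\langle a,v\rangle\ge\tau\sqrt{(2p-\varepsilon)b}.$$

We first bound the probability of $B_v$. Since $(2k)!/k!\ge2\cdot6^{k-1}\ge2p^{1-k}$ for $k\ge1$, comparison of power series gives

$$\mathbb Ee^{\lambda a_i}=1-2p+2p\cosh\lambda\le e^{p\lambda^2}.$$

Thus $\Pr[\langle a,v\rangle\ge h]\le\exp(-h^2/(4p\langle v,v\rangle))$ for $h>0$. A random vector is short with probability at most $e^{-2\varepsilon^2b}$. For large $b$, each $B_v$ therefore has probability at most $\pi=2e^{-\beta\tau^2}$.

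Next, fix compatible vectors $a,a'$ that are not short. Their inner product counts their common nonzero positions, so

$$\langle a,a'\rangle\ge|a|+|a'|-b\ge2\sqrt{|a||a'|}-b\ge\kappa\sqrt{|a||a'|}.$$

Choose $v$ to be a standard Gaussian vector. Then $\xi=\langle a,v\rangle/\sqrt{|a|}$ and $\xi'=\langle a',v\rangle/\sqrt{|a'|}$ are standard normal, with correlation at least $\kappa$. Their half-sum and half-difference are independent. The former has variance at least $(1+\kappa)/2$, and the latter at most $1/2$. Therefore

$$\Pr[\xi,\xi'\ge\tau]\ge\Pr\Big[\frac{\xi+\xi'}2\ge\tau+1\Big]\Pr\Big[\frac{|\xi-\xi'|}2\le1\Big]\ge e^{-(1+o(1))\tau^2/(1+\kappa)}.$$

The restriction on $\langle v,v\rangle$ fails with probability $e^{-\Omega(b)}$, which is negligible in comparison. Hence, uniformly over such pairs, $v$ satisfies the restriction and $B_v$ contains the pair with probability at least $\sigma=e^{-(1+o(1))\tau^2/(1+\kappa)}$.

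Draw $L=\lceil3b/\sigma\rceil$ independent vectors $v$, using the empty set for any that violates the restriction. The expected number of uncovered pairs is at most $9^be^{-3b}<1$, so some choice covers them all. The case $a=a'$ shows that every vector that is not short belongs to some $B_v$. Pairs with a short member are therefore covered too. Finally, $\ln L/\ln(1/\pi)$ tends to $1/(\beta(1+\kappa))<\gamma$. Fix a sufficiently large $b$. ∎

These sets are finite data depending only on $p$ and $\gamma$. The test distributes the clauses among $L$ sublists, according to the sets that contain their first $b$ entries. It repeats this on successive blocks for $h$ levels, where $h$ is least with $M\pi^h\le1$.

For every pair in every final list, it then scans fresh columns until it finds complementary literals. It fails if some pair survives $s'$ such columns, where $s'$ is least with $\rho^{s'}\le M^{-2\delta-2}$.

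The test uses $bh+s'=O(\log M)$ columns. A compatible pair stays together in some final list and causes failure, which proves (a). The failure probability is at most $M^2\rho^{s'}\le M^{-2\delta}$. Distributing the clauses costs on average

$$O\Big(\sum_{k\le h}L^k(1+M\pi^k)\Big)=O(M^\gamma),$$

because $L\le\pi^{-\gamma}$ and $\gamma>1$. Each of the $L^h=O(M^\gamma)$ final lists contains at most one pair on average, and a scan of fresh columns has constant expected length. This proves (b).

#### The test for $\gamma=1.82$

We use the result of Le Gall and Urrutia (2018) that an $N\times\lceil\sqrt N\rceil$ matrix can be multiplied by a $\lceil\sqrt N\rceil\times N$ matrix with a bilinear algorithm of $O(N^{2.0442})$ arithmetic operations.

For a large integer constant $B$, put

$$g=\lceil M^{0.11}\rceil,\quad k=\lceil\log_Bg\rceil,\quad s=\lceil(\delta+2)p^{-4}B^2\ln M\rceil,\quad u=\lceil2p^2s\rceil.$$

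Let $X(C,C')$ count the variables, among the first $s$, that occur with opposite signs in $C$ and $C'$. Divide the list into at most $N=\lceil M^{0.89}\rceil$ groups of size at most $g$. The list passes if $X>0$ for every pair within a group and, for all distinct groups $G,G'$,

$$W(G,G')=\sum_{C\in G}\sum_{C'\in G'}(X(C,C')-u)^{2k}<u^{2k}.$$

Every summand is nonnegative, and a compatible pair has $X=0$. This proves (a).

Since $B^k\ge g$, the list passes if all pairs satisfy $|X-u|<u/B$. For a random pair, $X$ is binomial with parameters $s$ and $2p^2$. As $p^2s/B\ge1$, Hoeffding's inequality gives

$$\Pr\big[|X-u|\ge u/B\big]\le\Pr\big[|X-2p^2s|\ge p^2s/B\big]\le2M^{-2\delta-4}.$$

The test therefore fails with probability at most $M^{-2\delta}$.

It remains to compute the sums $W$. Write $(X-u)^{2k}=\sum_{i\le2k}w_i\binom Xi$, where the integers $w_i$ are forward differences. For a set $S$ of literals on the first $s$ variables, let $\bar S$ be the set of their negations. Then

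$$W(G,G')=\sum_{|S|\le2k}w_{|S|}\cdot\#\{C\in G:S\subseteq C\}\cdot\#\{C'\in G':\bar S\subseteq C'\}.$$

This is a matrix product with inner dimension

$$D=\sum_{i\le2k}\binom{2s}i\le(es/k)^{2k}.$$

We have $s/k=O(B^2\ln B)$, with a constant depending only on $p$. Fix $B$ so large that $(es/k)^2\le B^{4.03}$. Then $D\le(Bg)^{4.03}=O(M^{0.4433})$, which is below $\sqrt N$ for large $M$.

All integers involved have polylogarithmic length. Up to polylogarithmic factors, the comparisons within groups cost $Mg$, building the matrices costs $MD$, and multiplying them costs $N^{2.0442}=O(M^{1.8194})$. The total is $O(M^{1.82})$. ∎

### A.4 Proof of Theorem 2

If $\gamma\ge\delta$ or $m$ is bounded, Lemma 1 suffices. Otherwise put $\Delta=n-n_0$ and

$$\eta=\min\Big(\log(2q),\ \frac{\delta-\gamma}{2c_0}\Big).$$

If $\Delta$ is negative, or below a sufficiently large constant, call EXCESS$(F,0)$. By Lemma 1, its average time is

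$$O(m(2q)^n)=O(m^\delta(2q)^\Delta)=O(m^\delta2^{-\eta|\Delta|}).$$

In the remaining case, put $\nu=\min(m,2^{\Delta/(2c_0)})$ and $M=\lceil2\nu\rceil$. Let $j\ge0$ be least with $\nu_j\le\nu$. Then $j\le n_0+1$ and $2^j\le2(m/\nu)^\delta$. For $\Delta\ge4c_0+2$,

$$n-j\ge\Delta-1\ge\Delta/2+2c_0\ge c_0\log M.$$

Split down to depth $j$, at an average cost of $O(2^j\nu)$. At each node $y$ with $|F_y|\le M$, apply Lemma 2. If the list passes, its excess is zero. If it fails or is too long, call EXCESS$(F_y,j)$.

This call is made with probability at most $M^{-2\delta}+e^{-\nu/3}=O(\nu^{-2\delta})$. By (4), it contributes $O(1)$ per node on average. The tests cost $O(\nu^\gamma)$ per node. Apart from the $O(mn)$ steps needed for (1), the average time is thus

$$O(2^j\nu^\gamma)=O(m^\delta\nu^{\gamma-\delta})=O(m^\gamma+m^\delta2^{-\eta\Delta}).\qquad∎$$

### A.5 Proof of Theorem 3

Here $0<\alpha<1$, $q<mq^n\le1$ and $2^n\ge m^\delta$. In particular,

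$$\mathbb E\mu(F)=2^n(1-q^n)^m\ge2^n/4.\tag{6}$$

Let $A$ be a set of assignments to a set $T$ of variables. Define $\varphi(A)$ so that $q^{|T|}\varphi(A)$ is the probability that some member of $A$ falsifies a random clause on $T$.

**Lemma 4** *We have $\varphi(A)\ge|A|^\alpha$.*

**Proof.** Use induction on $|T|$. The cases of empty $T$ or empty $A$ are immediate. Split $A$ on one variable into sections $A_0,A_1$, where by symmetry $|A_0|\ge|A_1|$. With probability $q$, the value 0 of this variable does not satisfy the clause. With probability $p-r$, the value 0 satisfies it and the value 1 does not. Since $(p-r)/q=2^\alpha-1$,

$$\varphi(A)\ge|A_0|^\alpha+(2^\alpha-1)|A_1|^\alpha.$$

With $w=(|A_1|/|A_0|)^\alpha\in[0,1]$, it remains to check that $1+(2^\alpha-1)w\ge(1+w^{1/\alpha})^\alpha$. The right side is convex in $w$, and equality holds at both endpoints. ∎

**Part (a).** The calls of CDP that end with an empty formula partition the models into subcubes. Let $h$ be least with $2^{\alpha h}\ge\log^2n$, so that $h=O(\log\log n)$. By Lemma 4, a given subcube of dimension $h$ consists of models with probability at most $\exp(-q\log^2n)$. The expected number of assignments lying in such a subcube is at most

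$$2^nn^h\exp(-q\log^2n)=o(2^n).$$

Every other model belongs to a part with fewer than $2^h$ members. By (6), the expected number of parts is $\Omega(2^{n-h})$, which proves (a).

For part (b), let $A(x,T)$ be the set of assignments to $T$ that give a model when combined with the values of $x$ outside $T$.

**Lemma 5** *There is a constant $c$ such that, for large $m$, the following holds with probability at least $1-2^{-n}$, where $H=(cn)^{1/\alpha}$. Let $x$ be any model, and let $T,U$ be disjoint sets of variables. Let $A=A(x,T)$, and let $B$ be either $A(x,U)$ or a two-element set of assignments to $U$ containing $x|_U$. If $|A|,|B|\ge2$ and every member of $A\times B$, completed by $x$, is a model, then $|A||B|<H$.*

**Proof.** There are at most $12^n$ choices of $x,T,U$ and the alternative for $B$, including its second element where applicable. Fix one with $T,U$ nonempty.

Call a clause *hidden* if $x$ satisfies both a literal of it on $T$ and a literal of it on $U$. This has probability $\theta=(1-q^{|T|})(1-q^{|U|})\ge p^2$. Except with probability $e^{-p^2m/8}$, at least $\theta m/2$ clauses are hidden.

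A hidden clause stays satisfied if $x$ is changed only on $T$ or only on $U$. The other clauses therefore determine $A$, $B$ and whether $x$ is a model. Condition on those clauses and their positions. Suppose that $x$ is a model, $|A|,|B|\ge2$ and $|A||B|\ge H$.

Since $x|_T\in A$, the $T$-part of an unconditioned random clause is satisfied by $x$ but falsified by a member of $A$ with probability $q^{|T|}(\varphi(A)-1)$. The corresponding statement holds for $U$ and $B$. Thus each hidden clause, independently, is falsified by some completed member of $A\times B$ with probability

$$\frac{q^n(\varphi(A)-1)(\varphi(B)-1)}\theta\ \ge\ \frac{q^n(1-2^{-\alpha})^2cn}\theta,$$

by Lemma 4. With at least $\theta m/2$ hidden clauses, the probability that none is falsified is at most $\exp(-q(1-2^{-\alpha})^2cn/2)$. For large $c$, the union bound completes the proof, as $m$ is exponential in $n$. ∎

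**Part (b).** Suppose that the conclusion of Lemma 5 holds and $\mu(F)\ge H>2$. Take any decision-DNNF for $F$, and let $T_v$ be the set of variables tested at or below a node $v$.

We first account for skipped variables. On each edge leaving a decision node $v$, join the child by an AND node to a new 1-sink. Assign to this sink the variables of $T_v$ that are tested neither at $v$ nor in the child's subcircuit. Do the same above the root, for the variables never tested. For each new node, $T_v$ includes these assigned variables. The number of decision nodes is unchanged.

Let $A_v$ be the set of assignments to $T_v$ accepted by $v$. A model $x$ *visits* $v$ if some path from the root to $v$ follows $x$ at all decision nodes. The decisions on this path and the siblings at its AND nodes involve no variable of $T_v$, and these siblings accept $x$. Hence

$$A_v=A(x,T_v).$$

Call a visited node $v$ *large* if $|A_v|\ge H$. Lemma 5 has three consequences.

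- *No sink is large.* Otherwise divide its variables into two nonempty sets $T,U$ and apply the lemma.
- *A large AND node has a large child.* Otherwise both children accept at least two assignments, and the lemma applies to their variable sets.
- *All models visiting a large node $v$ agree outside $T_v$.* If $x,x'$ do not, apply the lemma with $T=T_v$, with $U$ its complement, and with $B=\{x|_U,x'|_U\}$.

The root is large. By the first two facts, each model can be followed through large nodes to a large decision node $v$ at which it selects a child $w$ that is not large. By the third fact, the models that end at a given edge $(v,w)$ agree outside $T_w$. Their restrictions to $T_w$ lie in $A_w$, so there are fewer than $H$ of them. The circuit therefore has at least $\mu(F)/(2H)$ decision nodes.

The event excluded by Lemma 5 contributes at most 1 to $\mathbb E\mu(F)$, and formulas with $\mu(F)<H$ contribute less than $H$. By (6), the least number of decision nodes has expectation at least

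$$\frac{2^n/4-1-H}{2H}=\Omega\left(\frac{m^\delta}{(\log m)^{1/\alpha}}\right).\qquad∎$$
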